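\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Continuous Shortest Path Interdiction Games:\\ PPAD-Completeness for Two Interdictors and\\ Approximate Equilibria in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of computing a pure Nash equilibrium in \emph{decentralized shortest path interdiction} (DSPI) games with continuous interdiction. Sreekumaran, Hota, Liu, Uhan and Sundaram showed that Lemke's algorithm finds such an equilibrium, but gave no bound on its running time. We prove that the problem is PPAD-complete. It remains so for two interdictors with the same source, budget and arc costs, on an acyclic network with unit initial lengths and only two cost values. By the PCP theorem for PPAD, proved in a recent preprint, these instances are hard even if each interdictor need only be within a small constant factor of its best response. For many interdictors with individual costs, we obtain constant-factor hardness without that theorem. We then give polynomial-time algorithms for approximate equilibria. Their factor is $2+\ln F$ for every continuous DSPI game with $F$ interdictors, and $2$ when the interdictors have the same costs.
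\end{abstract}

\section{Introduction}

A shortest path interdictor spends a budget on lengthening arcs, so as to delay an adversary who travels between two given nodes. If arcs can be lengthened continuously at linear cost, a single interdictor has an easy task: Fulkerson and Harding \cite{FH} reduced it to minimum cost flow. When several interdictors act on one network, each against its own adversary, their purchases interact, and one looks for an equilibrium.

Sreekumaran et al.~\cite{SHLUS,SHLUS2} introduced these DSPI games. Their main computational result \cite[Section 4.2, Theorem 1]{SHLUS} expresses the equilibria of the continuous game as the solutions of a copositive linear complementarity problem, which Lemke's algorithm solves under nondegeneracy. They also propose best response heuristics, with convergence guarantees when all agents share one source-target pair. These results leave open whether an equilibrium can be found in polynomial time. We know of no later work that answers this question or gives a polynomial-time approximation guarantee for these games.

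More is known about neighboring models. Busam, Sch\"afer and Ruzika \cite{BSR} prove NP-hardness for a discrete interdiction problem with two objectives, where the goal is efficiency rather than equilibrium. Finding an equilibrium is PPAD-complete for bimatrix games \cite{CDT} and for public goods games on directed networks \cite{PP}. The latter result uses many players, each of whom can buy only its own good. In budget-aggregation games, every agent can buy every good at a common price. There, with Leontief utilities, the equilibrium maximizes Nash welfare \cite{BGSS} and is computable in polynomial time \cite{BFGS}. A shortest path through parallel arcs is a utility of Leontief type, so one might expect DSPI games with common costs to be tractable too.

This work makes three contributions. First, we show that computing an equilibrium of a continuous DSPI game is PPAD-complete, already for two agents who \emph{differ only in their targets} (Theorem~\ref{thm:main}). If the targets also agree, the problem is a linear program. Second, we show that approximation is hard. For the same two-agent games, hardness holds for an inverse-polynomial relative error, and for a constant error by the PCP theorem for PPAD in the preprint \cite{PCP}. For many agents with individual costs, it holds for a constant error independently of \cite{PCP}. Third, we give a best response method that finds a $(2+\ln F)$-approximate equilibrium of any continuous DSPI game in polynomial time (Theorem~\ref{thm:log}). For common costs, we adapt a known Nash welfare argument to lower the factor to $2$ (Theorem~\ref{thm:two}).

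The reduction starts from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}. Our three hardness regimes parallel those they obtain for Fisher markets \cite{DFHM2}. The new ingredient is a small network in which the same two interdictors can simulate every gate of a circuit.

Section 2 states the model. Section 3 describes approximate best responses by flows and analyzes the gate network. Section 4 contains the complexity theorem and the two algorithms, and Section 5 lists open questions.

\section{Decentralized Shortest Path Interdiction Games}

\subsection{Formulation}

Let $G=(V,A)$ be a directed network with initial lengths $d^0_a>0$. Each agent $f\in\{1,\dots,F\}$ has a source $s^f$, a target $t^f\ne s^f$ reachable from it, costs $c^f_a>0$ and a budget $b^f>0$. All data are rational. The strategy sets are
\[
S^f=\{x^f\in\mathbb R^A_{\ge0}: c^f\cdot x^f\le b^f\},\qquad S=S^1\times\dots\times S^F .
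\]
For $z\ge0$, let $D^f(z)$ be the distance from $s^f$ to $t^f$ under the lengths $d^0+z$. A profile $x$ adds $\bar x=\sum_f x^f$ to the lengths and gives agent $f$ the payoff $\theta^f(x)=D^f(\bar x)$. The function $D^f$ is positive, nondecreasing and concave. In particular,
\begin{equation}\label{eq:scale}
D^f(\alpha z)\ge\alpha D^f(z)\qquad(0\le\alpha\le1).
\end{equation}
Write $B^f(x)=\max_{\xi\in S^f}\theta^f(\xi,x^{-f})$ for the value of a best response.

\begin{definition}
For $\rho\ge1$, a profile $x\in S$ is a \emph{$\rho$-equilibrium} if $B^f(x)\le\rho\,\theta^f(x)$ for all $f$. An \emph{equilibrium} is a $1$-equilibrium.
\end{definition}

\subsection{Linear Programs for Best Responses}

As in \cite{FH,SHLUS}, $B^f(x)$ is the value of the following linear program in $(x^f,y)$, with $x^{-f}$ fixed:
\begin{equation}\label{eq:P}
\max\bigl\{y_{t^f}-y_{s^f}:\ y_v-y_u\le d^0_a+\bar x_a\ \ \forall a=(u,v)\in A,\quad c^f\cdot x^f\le b^f,\quad x^f\ge0\bigr\}.
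\end{equation}
Its dual is
\begin{equation}\label{eq:D}
\min\Bigl\{\beta b^f+\lambda\cdot\Bigl(d^0+\sum_{h\ne f}x^h\Bigr):\ \lambda\text{ is a unit $s^f$-$t^f$ flow},\quad 0\le\lambda\le\beta c^f\Bigr\}.
\end{equation}
If all of $x\in S$ is allowed to vary in \eqref{eq:P}, we obtain a linear program for the \emph{ideal payoff} $W^f=\max_{x\in S}\theta^f(x)$. When all agents share one source-target pair, they have the same payoff function, and an optimal solution of this program is an equilibrium.

\section{Game Structure and Analysis}

In this section all agents have the same source $s$, every node is reachable from $s$, and the costs are integers. We allow parallel arcs and zero initial lengths; both are removed in Section~\ref{sec:hard}. Given $x\in S$, let $y(v)$ be the distance from $s$ to $v$ under $d^0+\bar x$. The \emph{slack} of an arc $a=(u,v)$ is
\[
\sigma_a=y(u)+d^0_a+\bar x_a-y(v)\ge0 .
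\]

\subsection{Flow Certificates}

We regard costs as capacities. The following lemma is an integral form of approximate complementary slackness.

\begin{lemma}\label{lem:flow}
For every $x\in S$ and every agent $f$, there is an integral $s$-$t^f$ flow $g^f$ with $0\le g^f\le c^f$, whose value $|g^f|\ge 0$ satisfies
\begin{equation}\label{eq:cs}
E^f:=\sum_{a\in A}\bigl[(c^f_a-g^f_a)\,x^f_a+g^f_a\,\sigma_a\bigr]\ \le\ |g^f|\,\bigl(B^f(x)-\theta^f(x)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\lambda,\beta)$ be optimal for \eqref{eq:D}. Then $\beta>0$, and the flow $g=\lambda/\beta\le c^f$ satisfies
\[
b^f+g\cdot(d^0+\bar x-x^f)\le|g|\,B^f(x).
\]
This inequality is affine in $g$. It therefore holds at some vertex $g^f$ of the polytope of $s$-$t^f$ flows with capacities $c^f$ and nonnegative value. Such a vertex is integral. Flow conservation gives $g^f\cdot(d^0+\bar x)=g^f\cdot\sigma+|g^f|\,\theta^f(x)$. Substituting this identity and using $c^f\cdot x^f\le b^f$ yields \eqref{eq:cs}.
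\end{proof}

Fix one such flow for each agent. We say that $f$ \emph{saturates} $a$ if $g^f_a=c^f_a$. An arc $a$ is \emph{regular} if both of the following hold:
\begin{itemize}
\item[(R1)] if $\bar x_a>1/4$, then some agent saturates $a$;
\item[(R2)] if $\sigma_a>1/4$, then no agent's flow uses $a$.
\end{itemize}

\subsection{A Network of Gates}\label{sec:gates}

The network consists of $n$ \emph{cells}. Cell $i$ has a set $N(i)$ of one or two input cells and an offset $\tau_i\in\{3,6\}$. Each cell is an input of at most two cells. Two agents are attached to cell $i$: a \emph{setter} with target $t_i$ and a \emph{reader} with target $t'_i$. The cell has its own nodes $q_i,u_i,w_i$ and the arcs in Table~\ref{tab:cell}.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|c|c|c|}
\hline
Type & Arc & Parallel copies & Cost of each & Initial length\\\hline
1 & $(s,q_i)$ & 1 & 9 & 0\\
2 & $(q_i,t_i)$ & 8 & 1 & 0\\
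3 & $(q_i,u_i)$ & 2 & 1 & 0\\
4 & $(u_i,t_i)$ & 1 & 9 & 0\\
5 & $(u_i,w_i)$ & 1 & 9 & 0\\
6 & $(q_j,w_i)$, for each $j\in N(i)$ & 1 & 9 & $\tau_i$\\
7 & $(w_i,t'_i)$ & 3 & 1 & 0\\
8 & $(s,t_i)$ & 10 & 9 & 0\\\hline
\end{tabular}
\caption{The arcs of cell $i$.}\label{tab:cell}
\end{table}

We define two games on these cells.
\begin{itemize}
\item In the \emph{two-agent game}, all cells have the same setter and the same reader, so $t_i=t$ and $t'_i=t'$ for all $i$. Both agents have budget $800n$ and the costs in the table.
\item In the \emph{many-agent game}, the $2n$ agents and their targets are distinct, and each budget is $800$. An arc is \emph{relevant} to $f$ if it lies on an $s$-$t^f$ path. Agent $f$ has the cost in the table on relevant arcs, and cost $160000n$ on all others.
\end{itemize}

The output of cell $i$ is the distance $y(q_i)$, and its input is
\[
m_i=\tau_i+\min_{j\in N(i)}y(q_j).
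\]
Informally, the setter can block the routes through $q_i$ at the entering arc, for cost $9$, or at the arcs of types 2 and 3, for cost $10$. It prefers the former, which makes $y(q_i)$ large. The reader raises $y(w_i)$ to $m_i$, and its cheapest means is the pair of type 3 arcs. When $m_i$ is large, the reader has thus blocked this pair already. Only eight arcs are left for the setter, who then abandons $(s,q_i)$, and $y(q_i)$ drops. The type 8 arcs keep the setter's payoff nearly constant, much as a reference good stabilizes prices in market reductions (see \cite{DFHM2}).

\begin{lemma}\label{lem:cell}
In either game, suppose that all arcs of cell $i$ are regular and that
\begin{equation}\label{eq:levels}
8\le y(t_i)\le9,\qquad y(t'_i)\ge10 .
\end{equation}
If $m_i\ge10$, then $y(q_i)\le1$. If $m_i\le7$, then $y(q_i)\ge7$.
\end{lemma}

\begin{proof}
The network is acyclic and the targets are sinks, so each $g^f$ is a sum of flows on $s$-$t^f$ paths. Because of the arcs of types 3 and 7, each agent sends at most $2$ units through any node $u_j$ and at most $3$ through any node $w_j$. Hence arcs of types 4, 5 and 6 are never saturated, and (R1) gives
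\begin{equation}\label{eq:three}
y(t_i)\le y(u_i)+\tfrac14,\qquad y(w_i)\le y(u_i)+\tfrac14,\qquad y(w_i)\le m_i+\tfrac14 .
\end{equation}
Since $i$ is an input of at most two cells, any reader sends at most $2+3+3=8$ units through $q_i$. The only setter that can send flow through $q_i$ is the setter of cell $i$.

Let $m_i\ge10$, and suppose that $y(w_i)<9.75$. Then each type 7 arc of the cell has $\bar x_a>1/4$ and is saturated. Only the reader of cell $i$ can use these arcs, so it sends $3$ units through $w_i$. At most $2$ come from $u_i$, so it uses a type 6 arc. That arc has slack at least $m_i-y(w_i)>1/4$, contrary to (R2).

Thus $y(w_i)\ge9.75$, and $y(u_i)\ge9.5$ by \eqref{eq:three}. The type 4 arc has slack at least $1/2$ and carries no flow. The setter's flow can therefore leave $q_i$ only on the type 2 arcs, which carry at most $8$ units. No agent saturates $(s,q_i)$, and (R1) gives $y(q_i)\le1/4$.

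Now let $m_i\le7$. By \eqref{eq:three}, $y(w_i)\le7.25$ and $y(u_i)\ge7.75$. The type 5 arc has slack at least $1/2$ and carries no flow. Hence only the setter of cell $i$ can use the cell's arcs of types 2 and 3. If $y(q_i)<7$, each of these ten arcs has $\bar x_a>3/4$, so the setter saturates all of them. This is impossible, because the only arc entering $q_i$ has capacity $9$.
\end{proof}

We next verify the hypotheses of Lemma~\ref{lem:cell} at approximate equilibria. The constant $8$ below anticipates a later shift of the initial lengths.

\begin{lemma}\label{lem:regular}
Let $0\le\varepsilon\le10^{-8}$, and let $x\in S$ satisfy
\begin{equation}\label{eq:regret}
B^f(x)-\theta^f(x)\le\varepsilon\,(\theta^f(x)+8)\qquad\text{for all }f .
\end{equation}
Then \eqref{eq:levels} holds for every cell. In the two-agent game, at most $2\cdot10^6\varepsilon n$ arcs are irregular. In the many-agent game, every arc is regular.
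\end{lemma}

\begin{proof}
\emph{Two agents.} All costs are at least $1$, so $\sum_a\bar x_a\le1600n$. Each agent has $n$ arc-disjoint paths of initial length zero, so $\theta^f(x)\le1600$. The arcs leaving $s$ have total capacity $99n$. By \eqref{eq:cs} and \eqref{eq:regret},
\[
E^1+E^2\le2\cdot99n\cdot1608\,\varepsilon\le4\cdot10^5\varepsilon n .
\]
All terms of $E^1+E^2$ are nonnegative. Since flows and costs are integral, an irregular arc contributes more than $1/4$ to this sum. This bounds the number of irregular arcs.

The setter adds a total length of at most $800n/9$ to the $10n$ arcs of type 8. The reader's flow avoids these arcs, so the reader adds at most $(E^1+E^2)/9\le n/9$ to them. Averaging gives $y(t)\le801/90<9$.

\emph{Many agents.} The agents to whom a given arc is irrelevant add at most $2n\cdot800/(160000n)=0.01$ to it in total. At most four agents have a relevant arc in cell $i$: its setter, its reader, and the readers of the cells that have $i$ as an input. Each agent has a path in its own cell with at most four arcs and initial length zero. Hence $\theta^f(x)\le4\cdot800+0.04<3201$.

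A setter's flow has value at most $99$ and a reader's at most $3$, so $E^f\le99\cdot3209\,\varepsilon<0.01$. An arc that carries flow therefore has slack below $0.01$, and an arc that nobody saturates has $\bar x_a\le0.05$. Thus every arc is regular. Some type 8 arc of cell $i$ receives at most $800/90$ from its setter and at most $0.01$ from the others, so $y(t_i)<9$.

\emph{Lower bounds.} In both games a setter can afford to add $800/99>8.08$ to all arcs of types 1 and 8 in its cells. A reader can afford to add $800/3$ to all its type 7 arcs. In each case, these arcs meet every path of the agent. The bounds on $\theta^f$ above give $B^f(x)-\theta^f(x)<0.01$, and the lower bounds in \eqref{eq:levels} follow.
\end{proof}

\section{Computing Exact and Approximate Equilibria}

\subsection{PPAD-Completeness}\label{sec:hard}

Membership in PPAD follows by standard fixed point methods and needs no nondegeneracy assumption. The proof is in Appendix~\ref{app}.

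\begin{proposition}\label{prop:member}
Every continuous DSPI game has a rational equilibrium of polynomial encoding length, and the problem of finding one is in PPAD.
\end{proposition}

For hardness we use \textsc{Pure-Circuit} \cite{DFHM}, in the form given in \cite[Section 2.2.1]{DFHM2}. An instance consists of variables and gates. Each variable is an output of exactly one gate and an input of exactly one gate. The variables take values in $\{0,1,\bot\}$, and there are two kinds of gates.
\begin{itemize}
\item A NAND gate has inputs $i,j$ and output $k$. If both inputs are $1$, the output must be $0$. If some input is $0$, the output must be $1$.
\item A PURIFY gate has input $i$ and outputs $j,k$. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}
We use the following two results.
\begin{itemize}
\item[(H1)] Finding an assignment that satisfies all gates is PPAD-hard \cite{DFHM}; see \cite[Theorem 2.1]{DFHM2}.
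\item[(H2)] For some constant $\delta\in(0,1)$, finding an assignment that satisfies at least a $1-\delta$ fraction of the gates is PPAD-hard.
\end{itemize}
Statement (H2) is the PCP theorem for PPAD. Its version for generalized circuits was conjectured in \cite{BPR} and is proved in the preprint \cite{PCP}. The two versions are equivalent by \cite[Theorem 2.2]{DFHM2}. Only part (b) below depends on (H2).

\begin{theorem}\label{thm:main}
Finding an equilibrium of a continuous DSPI game is PPAD-complete. Moreover, consider simple acyclic networks in which all initial lengths are $1$ and every path has at most $14$ arcs, with agents who have a common source and equal budgets. On these instances, finding a $(1+\varepsilon)$-equilibrium is PPAD-complete in each of the following cases:
\begin{itemize}
\item[(a)] $F=2$, $c^1=c^2\in\{1,9\}^A$, and $\varepsilon=0$ or $\varepsilon=10^{-8}/|A|$;
\item[(b)] $F=2$, $c^1=c^2\in\{1,9\}^A$, and $\varepsilon=10^{-8}\delta$, given (H2) with its constant $\delta$;
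\item[(c)] $F$ is part of the input, the costs may depend on the agent, and $\varepsilon=10^{-8}$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:member} gives membership in every case. For hardness, take a \textsc{Pure-Circuit} instance with $M$ gates, and create a cell for each variable. For a NAND gate with inputs $i,j$ and output $k$, set $N(k)=\{i,j\}$ and $\tau_k=3$. For a PURIFY gate with input $i$ and outputs $j,k$, create two more cells $j',k'$ and set
\[
N(j')=N(k')=\{i\},\quad N(j)=\{j'\},\quad N(k)=\{k'\},\quad \tau_{k'}=6,\quad \tau_{j'}=\tau_j=\tau_k=3 .
\]
There are $n\le4M$ cells. Each is defined by exactly one gate and is an input of at most two cells. Form the two-agent game for (a) and (b), and the many-agent game for (c).

We now normalize the network. Give height $0$ to $s$, heights $2,4,6$ to $q_i,u_i,w_i$, and height $8$ to the targets. Add to each initial length the height of the arc's head minus that of its tail. Every length becomes an integer $L\ge2$. Replace the arc by a path of $L$ arcs of length $1$, each with the costs of the original arc. The result is simple and acyclic, has at least $n$ arcs, and has no path with more than $2+10+2=14$ arcs.

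Summing each agent's purchases along the subdivided arcs maps its new strategy set onto its old one. Under this map, new payoffs exceed old payoffs by exactly $8$. A $(1+\varepsilon)$-equilibrium of the normalized game therefore yields a profile of the original game that satisfies \eqref{eq:regret}.

Give cell $i$ the value $0$ if $y(q_i)\le1$, the value $1$ if $y(q_i)\ge7$, and $\bot$ otherwise. By Lemma~\ref{lem:regular}, Lemma~\ref{lem:cell} applies to every cell whose arcs are all regular. If such a cell has an input of value $0$, then $m_i\le6+1$, and its value is $1$. If all its inputs have value $1$, then $m_i\ge3+7$, and its value is $0$.

Consider a gate whose cells contain only regular arcs. If it is a NAND gate, we have just shown that it is satisfied. If it is a PURIFY gate, an input in $\{0,1\}$ is negated twice on the way to each output, as required. For an arbitrary input there are two cases. If $y(q_i)\le4$, then $m_{j'}\le7$, so $j'$ has value $1$ and $j$ has value $0$. Otherwise $m_{k'}\ge10$, so $k'$ has value $0$ and $k$ has value $1$. The gate is again satisfied.

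The number of violated gates is thus at most the number of irregular arcs. By Lemma~\ref{lem:regular}, this number is less than $1$ in case (a), at most $8\cdot10^6\varepsilon M\le\delta M$ in case (b), and zero in case (c). Parts (a) and (c) follow from (H1), and part (b) from (H2).
\end{proof}

Reversing all arcs gives the same theorem for a common target. Unless $\mathrm{PPAD}=\mathrm{FP}$, neither Lemke's algorithm nor any other method solves these instances in polynomial time. We therefore turn to larger approximation factors, on arbitrary networks with arbitrary source-target pairs.

\subsection{Incremental Best Responses (Algorithm 1)}

Algorithm~\ref{alg} differs from the Gauss--Seidel method of \cite{SHLUS} in two ways. It starts from a profile that gives every agent a share of its ideal payoff. It then only adds to purchases, so that no update hurts another agent. Allowing only large improvements is familiar from congestion games \cite{CFGS}, and bounding expenditure by multiplicative growth is familiar from online covering \cite{AAABN}.

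The case $F=1$ is a linear program, so let $F\ge2$. Choose a rational $\rho$ of short encoding with
\[
0\le2+\ln F-\rho\le\frac1{2(2+\ln F)} .
\]
Then $\rho>2$ and $\ln F\le\rho-2+1/(2\rho)$. Put $\kappa=1/(\rho-1)$, $\gamma=1/(2\rho^2)$ and $\eta=\kappa\gamma$.

\begin{algorithm}[h]
\caption{Incremental best responses}\label{alg}
\begin{algorithmic}
\State For each agent $h$, compute a profile $x_{(h)}\in S$ with $\theta^h(x_{(h)})=W^h$.
\State Set $x\leftarrow(\kappa/F)\sum_h x_{(h)}$.
\While{some agent $f$ has $B^f(x)>\rho\,\theta^f(x)$}
\State Compute a best response $\xi\in S^f$ to $x^{-f}$, and set $x^f\leftarrow x^f+\eta\,\xi$.
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:log}
For every continuous DSPI game with $F\ge2$ agents, Algorithm~\ref{alg} returns a $(2+\ln F)$-equilibrium after $O(F\log^3F)$ updates. It can be implemented in polynomial time.
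\end{theorem}

\begin{proof}
Initially each agent spends at most a fraction $\kappa<1$ of its budget, and $\theta^f(x)\ge\kappa W^f/F$ by monotonicity and \eqref{eq:scale}. No payoff ever decreases. In an update by $f$, we have
\[
\bar x+\eta\xi\ \ge\ (1-\eta)\bar x+\eta(\bar x-x^f+\xi).
\]
By monotonicity and concavity, the new payoff of $f$ is at least
\[
(1-\eta)\theta^f(x)+\eta B^f(x)>\bigl(1+\eta(\rho-1)\bigr)\theta^f(x)=(1+\gamma)\theta^f(x).
\]

We show by induction that $x$ stays in $S$. Suppose that $x\in S$ and that $f$ is about to make its $k$th update. Then $B^f(x)\le W^f$, so
\[
(1+\gamma)^{k-1}\,\frac{\kappa W^f}{F}\le\theta^f(x)<\frac{W^f}{\rho}.
\]
Taking logarithms gives
\[
(k-1)\ln(1+\gamma)<\ln F+\ln\Bigl(1-\frac1\rho\Bigr)\le\rho-2-\frac1{2\rho}.
\]
Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)$,
\[
k\gamma<\gamma+(1+\gamma)\Bigl(\rho-2-\frac1{2\rho}\Bigr)\le\rho-2-\frac1{2\rho}+\gamma(\rho-1)<\rho-2 .
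\]
After this update, $f$ has spent at most a fraction $\kappa+k\eta=\kappa(1+k\gamma)<1$ of its budget. This completes the induction. It also shows that each agent makes fewer than $2\rho^3$ updates. The output is feasible, and by the stopping rule it is a $\rho$-equilibrium, where $\rho\le2+\ln F$.

Each iteration solves at most $F$ programs \eqref{eq:P}, for which we take basic optimal solutions. Their constraint matrices are fixed, and only their right-hand sides depend on $x$. By Cramer's rule, an update multiplies a common denominator of $x$ by an integer whose length is polynomial in the input size. Since $x$ stays in the bounded set $S$, all numbers have polynomial length throughout.
\end{proof}

\subsection{Nash Welfare for Common Costs (Algorithm 2)}

Suppose now that $c^f=c$ for all $f$. Pool the budgets by setting
\[
b=\sum_f b^f,\qquad \mu_f=\frac{b^f}{b},\qquad Z=\{z\ge0:c\cdot z\le b\},\qquad \Psi(z)=\sum_f\mu_f\ln D^f(z).
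\]
Algorithm 2 finds $z\in Z$ with $\Psi(z)\ge\max_Z\Psi-\frac14\min_f\mu_f^3$ and returns the strategies $x^f=\mu_fz$. The use of this objective for public goods follows \cite{FGM,BGSS}. Nash welfare is also known to give a factor $2$ for competitive equilibria \cite{GTV} and for the gain from misreporting in budget division \cite{ALV}. The proof below applies the same kind of argument to unilateral deviations.

\begin{theorem}\label{thm:two}
For every continuous DSPI game with common costs, Algorithm 2 returns a $2$-equilibrium in polynomial time.
\end{theorem}

\begin{proof}
The function $\Psi$ is concave on the simplex $Z$, with Lipschitz constant at most $|A|/\min_a d^0_a$. Shortest path computations give its supergradients, and its values to any required precision. The ellipsoid method \cite{GLS} therefore finds $z$ in time polynomial in the input size and in $\log(1/\min_f\mu_f)$, which is itself polynomially bounded. Each $x^f$ lies in $S^f$.

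Suppose that some agent $f$ more than doubles its payoff by playing $\xi\in S^f$. Put $\mu=\mu_f$ and $z'=(1-\mu)z+\xi$. Then $z'\in Z$ and $D^f(z')>2D^f(z)$. Let $\alpha=\mu/2$ and $z''=(1-\alpha)z+\alpha z'\in Z$. Concavity gives $D^f(z'')\ge(1+\alpha)D^f(z)$. Since $z''\ge(1-\alpha\mu)z$, inequality \eqref{eq:scale} gives $D^h(z'')\ge(1-\alpha\mu)D^h(z)$ for every $h$. Using $\ln(1+r)\ge r-r^2/2$ and $\ln(1-r)\ge-r-r^2$ for $0\le r\le1/2$, we obtain
\begin{align*}
\Psi(z'')-\Psi(z)&\ge\mu\bigl(\alpha-\tfrac12\alpha^2\bigr)-(1-\mu)(\alpha\mu+\alpha^2\mu^2)\\
&=\alpha\mu^2-\alpha^2\mu\bigl(\tfrac12+\mu(1-\mu)\bigr)\ \ge\ \tfrac5{16}\mu^3 .
\end{align*}
This contradicts the choice of $z$.
\end{proof}

\section{Conclusions and Future Work}

Computing an equilibrium of a continuous DSPI game is a linear programming problem when there is one source-target pair. It is PPAD-complete as soon as there are two, even if the agents agree in everything but their targets. Approximate equilibria can be found efficiently, with factor $2$ under common costs and $2+\ln F$ in general.

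We have not optimized the constants in the reduction, and the exact approximation thresholds remain open. In particular, we do not know whether a constant factor is achievable with individual costs. Our gate also relies on an arc of cost $9$ that two smaller flows cannot saturate jointly. The argument therefore leaves open the case in which all costs equal $1$.

\appendix
\section{Proof of Proposition~\ref{prop:member}}\label{app}

We use the equality $\text{Linear-FIXP}=\text{PPAD}$ of Etessami and Yannakakis \cite[Section 5]{EY}, in the following form. Suppose that a map from a rational box to itself is given by a circuit built from rational constants, $+$, $-$, $\max$, $\min$ and multiplication by rational constants. Then it has a rational fixed point of polynomial encoding length, and finding one is in PPAD.

Let $H=\sum_a(d^0_a+\sum_h b^h/c^h_a)$. For each agent, let $p^f=(x^f,y^f)$ and $r^f=(\lambda^f,\beta^f)$ range over the boxes
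\[
P^f=\{0\le x^f_a\le b^f/c^f_a,\ \ 0\le y^f_v\le H\},\qquad
Q^f=\{0\le\lambda^f_a\le2,\ \ 0\le\beta^f\le2/\min\nolimits_a c^f_a\}.
\]
The Lagrangian of \eqref{eq:P} is
\[
L^f=y^f_{t^f}-y^f_{s^f}+\sum_{a=(u,v)}\lambda^f_a\,(d^0_a+\bar x_a+y^f_u-y^f_v)+\beta^f(b^f-c^f\cdot x^f).
\]
Consider the map that, for all $f$ simultaneously, sends $p^f$ to the projection of $p^f+\nabla_{p^f}L^f$ onto $P^f$, and $r^f$ to the projection of $r^f-\nabla_{r^f}L^f$ onto $Q^f$. The gradients are affine and the projections are coordinatewise truncations, so the map has the required form.

Take a fixed point and an agent $f$, and hold $x^{-f}$ at its value there. Since $L^f$ is affine in each of its two blocks, $p^f$ maximizes $L^f(\cdot,r^f)$ over $P^f$, and $r^f$ minimizes $L^f(p^f,\cdot)$ over $Q^f$.

Let $B$ be the common value of \eqref{eq:P} and \eqref{eq:D}. The former has an optimal solution $p^*\in P^f$: take a best response and the resulting distances from $s^f$, truncated at $H$. The latter has an optimal solution $r^*=(\lambda^*,\beta^*)$ with $\lambda^*\le1$ and $\beta^*\le1/\min_a c^f_a$: remove cycles from an optimal flow and take $\beta^*=\max_a\lambda^*_a/c^f_a$. Dual feasibility of $r^*$ gives $L^f(p^f,r^*)\le B$. Primal feasibility of $p^*$ gives
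\begin{equation}\label{eq:saddle}
L^f(p^f,r)\ge L^f(p^f,r^f)\ge L^f(p^*,r^f)\ge B\qquad\text{for all }r\in Q^f .
\end{equation}
If $p^f$ violated an arc constraint or the budget constraint of \eqref{eq:P}, we could slightly increase the corresponding coordinate of $r^*$ within $Q^f$. This would give $L^f(p^f,r)<B$, contrary to \eqref{eq:saddle}. Hence $p^f$ is feasible. Taking $r=0$ in \eqref{eq:saddle} shows that it is optimal. Thus every $x^f$ is a best response, and $x$ is an equilibrium. \hfill$\Box$

\end{document}
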